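# Frequency Containment at Inverter Buses Can Amplify Generator Excursions: Sharp Bounds for Load Steps in a Linearized Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajeyemi and Dall'Anese recently proposed control barrier function (CBF) filters that contain the frequency at grid-following inverter buses. We determine how far their guarantee extends to the synchronous generators. The setting is their reduced linear model, with a load step from equilibrium, exact measurements, and no power limits. Let $\rho$ be the ratio of the total inertia to the smallest one, $\Omega$ the fastest swing frequency, and $a$ the CBF slope. Consider networks with large $\rho$, whose smallest damping rate is at most $\Omega$ and whose damping and droop rates are at most a fixed multiple of it. On this class, the filters multiply the peak generator frequency deviation by a worst-case factor of exact order $\sqrt\rho\,(1+\Omega/a)$. The upper bound covers the ideal filter, and the decentralized filter with any gains and any time constant below $1/a$. No controller that enforces the limits avoids the factor $\sqrt\rho$. The factor $\Omega/a$ comes from the filter, which rectifies fast oscillations. For any limits, we construct lightly damped four-generator networks that stay close to nominal frequency without the filter, while the ideal filter drives a generator far outside the limits. Choosing $a\ge\Omega$ makes the ideal filter worst-case optimal on the class, up to a constant.

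## I. Introduction

After a generation-demand imbalance, the machines of a transmission system swing at different frequencies. In the frequency-divider approximation [1], each bus frequency is a convex combination of the generator frequencies. The largest deviation in the system therefore occurs at a generator, while a grid-following (GFL) inverter sees only an average.

Ajeyemi and Dall'Anese [2] use CBFs [3] to keep these averages within prescribed limits. Their ideal filter solves a quadratic program (QP) and enforces the limits exactly [2, Prop. 2]. Their decentralized dynamic filter approximates it with a quantified error [2, Prop. 6]. In their simulations the filters also reduce the generator excursions.

This paper asks whether that observation can be made into a guarantee. We show that it cannot, and we find the order of the best guarantee that does hold in the model of [2]. Two effects are responsible. Constraining an average can move the disturbance onto a light machine, whatever controller is used. In addition, a CBF filter reacts to the rate of change of frequency (RoCoF), so it can turn a small fast oscillation into a large slow deviation.

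*Connections to the literature.* The closest works are [2] and its precursor [4]. They bound the distance between two filtered trajectories, and prove no comparison with the response under primary control alone. The controllers in [5] constrain selected buses while preserving the decrease of an energy function. It is known that CBF filters can make a stable linear system oscillate or diverge [6], [7]. The effect studied here is different: the frequencies stay bounded, and the question is the size of the transient. Limits of inverter-based frequency support have been studied for linear controllers, including frequency-domain trade-offs [8]–[10]. Our lower bounds concern time-domain peaks, and two of them apply to arbitrary inputs.

Our upper bound uses a multiplier of the O'Shea–Zames–Falb type [11], [12]. The examples use the modal decomposition for proportional machines [13], first-order averaging [14], and the rectification of a signal with two harmonics, known as harmonic mixing [15].

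*Contributions.* All results concern the reduced model of [2], a load step from equilibrium, exact measurements, and unlimited inverter power.

*(c1)* We bound the generator frequencies for all times, under the ideal filter and under every dynamic filter with time constant $\epsilon<1/a$. The bound does not depend on the gains or the limits.

*(c2)* We give networks in which every input that enforces the limits multiplies the peak generator deviation by a factor of order $\sqrt\rho$.

*(c3)* We show that, on lightly damped networks, the ideal filter and all sufficiently fast dynamic filters can lose a further factor of order $\Omega/a$. This matches *(c1)* for every choice of limits. Using asymmetric limits, we also show that the coefficient of the RoCoF term in *(c1)* is exact.

Section II states the problem. Sections III and IV give the upper and lower bounds, and Section V discusses their scope. All proofs are in the Appendix.

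## II. Preliminaries and Problem Formulation

*Notation:* For $P\succ0$, let $\langle u,v\rangle_P=u^\top Pv$, with norm $\|\cdot\|_P$. The projection onto a closed convex set $\mathcal K$ in this norm is $\operatorname{proj}^P_{\mathcal K}$, and $P$ is omitted when $P=I$. We write $x_+=\max\{x,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_1$ for the first coordinate vector.

### A. Power System Model

Consider a connected network with $n$ generators and $m$ GFL inverters. It is in equilibrium at nominal frequency until $t=0$, when the loads step to new constant values. In deviation variables, the reduced model of [2] is
$$
\begin{aligned}
M\dot\omega&=w+g-D\omega+\Phi^\top z, &\omega(0)&=0,\\
\dot w&=-B\omega, & w(0)&=f,\\
T\dot g&=-g-R^{-1}\omega, & g(0)&=0.
\end{aligned}\tag{1}
$$
Here $\omega\in\mathbb R^n$ collects the generator frequency deviations, $g$ the changes in mechanical power, and $z\in\mathbb R^m$ the inverter power corrections. The vector $w$ is the imbalance caused by loads and line flows. Its initial value $f\ne0$ is the step referred to the generator buses, and any $f$ can be produced by load changes at those buses.

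The inertia, governor time-constant, and droop matrices $M,T,R$ are positive and diagonal, and $B$ is the Kron-reduced Laplacian. The frequency-divider matrix $\Phi$ is nonnegative with $\Phi\mathbf 1=\mathbf 1$, and the inverter-bus frequencies are $\Phi\omega$. Finally, $D=D_{\mathcal G}+\Phi^\top D_{\mathcal F}\Phi$, where $D_{\mathcal G}=\operatorname{diag}(D_j)\succ0$ is the generator damping and the diagonal matrix $D_{\mathcal F}\succeq0$ holds the inverter droop gains.

With $M_\Sigma=\sum_jM_j$, define
$$
\rho=\frac{M_\Sigma}{\min_jM_j},\quad
\Omega^2=\lambda_{\max}(M^{-1}B),\quad
\gamma=\min_j\frac{D_j}{M_j},\quad
\kappa=\max_j\frac{(D\mathbf 1)_j+R_j^{-1}}{\gamma M_j}.
$$
For identical machines and $D_{\mathcal F}=0$, one has $\rho=n$, and $\gamma,\kappa$ do not depend on the network.

### B. Ideal and Dynamic CBF Filters

Fix limits $\underline\omega<0<\overline\omega$ and a slope $a>0$. Set
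$$
b=\min\{-\underline\omega,\overline\omega\},\quad
\xi=\dot\omega+a\omega,\quad y=\Phi\xi,\quad
\mathcal Y=[a\underline\omega,a\overline\omega]^m .
$$
The ideal filter of [2] minimizes $z^\top\Gamma z$ subject to $y\in\mathcal Y$, where $\Gamma=\Phi M^{-1}\Phi^\top$. By (1),
$$
\xi=\xi^{\rm nom}+M^{-1}\Phi^\top z,\qquad \xi^{\rm nom}:=M^{-1}(w+g-D\omega)+a\omega ,
$$
so the cost equals $\|\xi-\xi^{\rm nom}\|_M^2$. The set $\mathcal K=\{\xi:\Phi\xi\in\mathcal Y\}$ is invariant under translations by $\ker\Phi$. Hence the $M$-projection onto it moves points along the range of $M^{-1}\Phi^\top$, and the ideal closed loop is
$$
\dot\omega=-a\omega+\operatorname{proj}^M_{\mathcal K}(\xi^{\rm nom}).\tag{2}
$$
The dynamic filter of [2] has a diagonal gain $K\succ0$ and a time constant $\epsilon>0$. With exact measurements, its two rectifier terms combine to give
$$
\epsilon\dot z=K(\hat y-y),\qquad \hat y:=\operatorname{proj}_{\mathcal Y}(y-K^{-1}z),\qquad z(0)=0.\tag{3}
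$$
Both closed loops have globally Lipschitz vector fields.

### C. Problem Statement

The *peak excursion* of a trajectory is $N=\sup_{t\ge0}\|\omega(t)\|_\infty$. We denote it by $N_0$ for $z\equiv0$, by $N^\star$ under (2), and by $N_\epsilon$ under (3).

A locally integrable input $z$ is *containing* if $\Phi\omega(t)\in[\underline\omega,\overline\omega]^m$ for all $t\geq0$. Let $N^{\rm opt}$ be the infimum of $N$ over all containing inputs. These include inputs computed centrally with full knowledge of the network and the step. The ideal filter is containing, so $N^{\rm opt}\le N^\star$.

**Problem 1** (Amplification of generator excursions). Determine how large $N^{\rm opt}/N_0$, $N^\star/N_0$, and $N_\epsilon/N_0$ can be. $\Box$

## III. Generator Excursions Under the CBF Filters

We begin with the guarantee that the filters do provide.

**Proposition 1** (Bound on generator frequencies). Consider (1) with the ideal filter, or with the dynamic filter for any diagonal $K\succ0$ and $0<\epsilon<1/a$. Let $S=B+\frac{\gamma^2}{4}M$. Then
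$$
\|\omega(t)\|_M\le4\|f\|_{S^{-1}}+\frac1a\|f\|_{M^{-1}}\qquad\text{for all }t\ge0,\tag{4}
$$
and
$$
\|f\|_{S^{-1}}\le2(1+\kappa)\sqrt{M_\Sigma}\,N_0 .\tag{5}
$$
If $\gamma\le\Omega$, it follows that
$$
N^\star,\ N_\epsilon\ \le\ 8(1+\kappa)\sqrt\rho\,\Bigl(1+\frac\Omega a\Bigr)N_0 .\tag{6}
$$
$\Box$

The ideal case is obtained from the dynamic one through the next lemma. Under a gain condition, [2] proves this convergence with a rate.

**Lemma 1** (Fast-filter limit). Fix the network, the step, and any diagonal $K\succ0$. As $\epsilon\to0^+$, the state $(\omega,w,g)$ under (3) converges to the state under (2), uniformly on bounded intervals. $\Box$

Two comments help to read these results.

*(i) The two terms.* By (5), the first term in (4) is controlled by the unfiltered excursion. The second is $1/a$ times the inertia-weighted norm of the unfiltered initial RoCoF $M^{-1}f$. On a stiff network it can be much larger than the first.

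*(ii) Uniformity.* The bound holds for singular $\Gamma$ and needs no gain condition. It does not involve the time for which the filter is active.

## IV. Lower Bounds

### A. Amplification That No Controller Avoids

The first example is ordinary nadir containment after a single load increase. Fix any machine parameters and a line susceptance $B_0>0$. Let $h(t)$ be the frequency response of one isolated machine to a unit power step. Suppose that a load step $p_0>0$ takes this machine below the lower limit at some time $t_1$, and set
$$
\Delta:=p_0h(t_1)+\underline\omega>0,\qquad \Lambda:=1+B_0\int_0^{t_1}|h(t)|\,dt .
$$

**Proposition 2** (Identical machines). Let $n>1+\Lambda$. Connect $n$ copies of the machine to a hub by lines of susceptance $B_0$. Place one inverter, with no droop, on the line to machine 1, at the fraction $\sqrt{\Lambda/(n-1)}$ of its reactance from the hub. Increase the hub load by $np_0$. Then $N_0=p_0\sup_t|h(t)|$ does not depend on $n$, whereas
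$$
N^{\rm opt}\ge\frac\Delta4\sqrt{\frac{n-1}{\Lambda}} .
$$
$\Box$

This example uses the mixing of frequencies by the divider. The next one does not. We say that an inverter is *at the terminal of generator 1* if its bus is connected only to that generator. Its constraint is then a constraint on $\omega_1$.

**Proposition 3** (Inverter at a generator terminal). Fix the limits, $\rho\ge6$, $\Omega>0$, and $0<\beta<\pi/4$. There are a five-generator network with these $\rho,\Omega$, with $\kappa=2$, $\gamma\le\Omega$, and one inverter at a generator terminal, and a step, such that $\max\{-\underline\omega,\overline\omega\}=\beta N_0$ and
$$
N^{\rm opt}\ge\Bigl(\frac{1-4\beta/\pi}{7}\sqrt\rho-2\Bigr)N_0 .
$$
$\Box$

In this lightly damped network, a small machine is tied to two areas that swing in opposition, so it stays at rest. Containing one area destroys the cancellation.

### B. Amplification Caused by the Filter

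We next consider contingencies that need no corrective action.

**Proposition 4** (Rectification). There are absolute constants $c_0>0$ and $C_0\geq1$ with the following property. Fix any limits, $a>0$, $\rho\ge4$, and $\Omega\ge C_0a$. There are a four-generator network with these $\rho,\Omega$, with $\kappa=2$, $\gamma\le\Omega$, and one inverter, and a step, such that
$$
N_0\le C_0\frac a\Omega\,b,\qquad N^\star>c_0\sqrt\rho\;b .
$$
For each $K$, one also has $N_\epsilon>c_0\sqrt\rho\,b$ for all sufficiently small $\epsilon$. $\Box$

For large $\Omega/a$, every bus of the unfiltered system stays within a small fraction of the admissible band. For large $\rho$, the filter then drives a generator far outside that band.

The size of the RoCoF term can be identified exactly.

**Proposition 5** (Exact coefficient). Fix $a,\Omega>0$ and $\rho\ge2$. There are a two-generator network with these $\rho,\Omega$, with $\kappa=2$ and one inverter at a generator terminal, asymmetric limits, and a step, such that under the ideal filter
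$$
\sup_{t\ge0}\|\omega(t)\|_M>\frac{\sqrt{1-1/\rho}}{a}\,\|f\|_{M^{-1}},\qquad
\|f\|_{S^{-1}}\le\frac{\|f\|_{M^{-1}}}{\Omega}.
$$
Consequently, $1/a$ in (4) cannot be replaced by $\vartheta/a$ with $\vartheta<1$, whatever constant replaces $4$. $\Box$

### C. Worst-Case Amplification

These results answer Problem 1 up to constants.

**Proposition 6** (Sharp order). There are absolute constants $c_*>0$ and $\rho_*$ with the following property. Fix any limits, $a,\Omega>0$, $\rho\ge\rho_*$, and $\bar\kappa\ge2$. Take suprema over all steps and all networks with these $\rho,\Omega$ and with $\kappa\le\bar\kappa$, $\gamma\le\Omega$. Then
$$
c_*\sqrt\rho\le\sup\frac{N^{\rm opt}}{N_0}\le8(1+\bar\kappa)\sqrt\rho ,
$$
$$
c_*\sqrt\rho\,\Bigl(1+\frac\Omega a\Bigr)\le\sup\frac{N^\star}{N_0}\le8(1+\bar\kappa)\sqrt\rho\,\Bigl(1+\frac\Omega a\Bigr).
$$
The second line also holds with $\sup_{0<\epsilon<1/a}N_\epsilon$ in place of $N^\star$, however $K$ is chosen for each network. $\Box$

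This gives a tuning rule. Every $a>0$ makes the ideal filter containing, but its worst-case amplification is within a constant of the optimum exactly when $\Omega/a$ is bounded. With $a\ge\Omega$ and $\epsilon<1/a$, the decentralized filter obeys the same bound of order $\sqrt\rho$, although it enforces the limits only approximately.

## V. Conclusion and Future Work

In the reduced model, containment at inverter buses does not imply smaller generator excursions. On the class in Proposition 6, the worst-case amplification after a load step has order $\sqrt\rho$ for the best controller, and order $\sqrt\rho\,(1+\Omega/a)$ for the CBF filters.

These are worst-case statements about a design model, and they do not conflict with the simulations in [2]. Propositions 3–5 use light damping. Proposition 4 also uses weak ties to the inverter bus, and its constants are not computed. The divider ignores the effect of an inverter's power on its own bus angle, and this may matter physically in Propositions 2 and 4. The size of the amplification in electromagnetic-transient models, and under power limits, remains open.

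## Appendix

### A. Proof of Proposition 1 for the Dynamic Filter

Under (3), $z$ is $C^1$ and $\omega$ is $C^2$. Let $c=\min\{a,\gamma/2\}$. For a continuous signal $x$, define
$$
(\mathcal Lx)(t)=\int_0^te^{-c(t-s)}x(s)\,ds,\qquad
\mathcal Hx=x-c\mathcal Lx=\tfrac{d}{dt}\mathcal Lx .
$$
If $x$ is $C^1$, integration by parts gives
$$
\mathcal Hx=\mathcal L\dot x+e^{-ct}x(0).\tag{7}
$$
If $x$ is also scalar with $x(0)=0$, then
$$
\int_0^tx\,\mathcal Hx\,ds\ge0,\qquad\int_0^t\dot x\,\mathcal Hx\,ds\ge0 .\tag{8}
$$
Indeed, $x=\mathcal Hx+c\mathcal Lx$ and $\dot x=\frac d{dt}\mathcal Hx+c\mathcal Hx$, and both $\mathcal Lx$ and $\mathcal Hx$ vanish at $0$.

*An inequality for the filter.* Let $r(v)=\max_{y'\in\mathcal Y}(-v^\top y')$. This function is convex, and $r(v)\ge ab\|v\|_1$. Set $u=z+\epsilon\dot z$. By (3), $u=K\bigl(\hat y-(y-K^{-1}z)\bigr)$, so the componentwise projection inequality gives
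$$
u^\top(y'-\hat y)\ge0\quad\text{for all }y'\in\mathcal Y .\tag{9}
$$
Thus $r(u)=-\hat y^\top u$.

Let $\lambda>0$ and let $\bar u$ solve $\dot{\bar u}=\lambda(u-\bar u)$ with $\bar u(0)=0$. Convexity and $r(\bar u)\ge-\hat y^\top\bar u$ give, almost everywhere,
$$
\tfrac d{dt}r(\bar u)\le\lambda\bigl(r(u)-r(\bar u)\bigr)\le-\hat y^\top\dot{\bar u}.
$$
For $\lambda=1/\epsilon$ we have $\bar u=z$, and for $\lambda=c$ we have $\dot{\bar u}=c\mathcal Hu$. Therefore
$$
\int_0^t\hat y^\top\dot z\,ds\le-r(z(t)),\qquad\int_0^t\hat y^\top\mathcal Hu\,ds\le0 .\tag{10}
$$
By (7), $\mathcal H\dot z=\dot z-c\mathcal Hz$. Hence $\mathcal Hu=(1-c\epsilon)\mathcal Hz+\epsilon\dot z$, and
$$
\chi:=\mathcal H(\dot z+az)=\dot z+(a-c)\mathcal Hz
=\alpha_\epsilon\dot z+\frac{a-c}{1-c\epsilon}\mathcal Hu,
\qquad\alpha_\epsilon:=\frac{1-a\epsilon}{1-c\epsilon}>0 .
$$
Now $y=\hat y-\epsilon K^{-1}\dot z$. Apply (10) to the part containing $\hat y$, and (8) to the other part. This yields
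$$
\int_0^ty^\top\chi\,ds\le-\alpha_\epsilon r(z(t))-\epsilon\int_0^t\|\dot z\|_{K^{-1}}^2ds .\tag{11}
$$

*An inequality for the network.* Let $W=\dot w+aw$ and $G=\dot g+ag$. From (1),
$$
M\dot\xi+D\xi=W+G+\Phi^\top(\dot z+az),\qquad\dot W=-B\xi,\qquad\xi=-R(T\dot G+G),
$$
with $\xi(0)=M^{-1}f$, $W(0)=af$, and $G(0)=0$. The last equation and (8) give $\int_0^t\xi^\top\mathcal HG\,ds\le0$.

Let $p=\mathcal L\xi$, so that $\xi=\dot p+cp$. Applying $\mathcal H$ to the first equation and using (7), we get
$$
M\dot\xi+(D-cM)\dot p+Bp=(a-c)e^{-ct}f+\mathcal HG+\Phi^\top\chi .
$$
Multiply by $2\xi^\top=2(\dot p+cp)^\top$ and integrate. Since $D\succeq2cM$, we have $c(D-cM)\succeq c^2M$, and the terms $\dot p^\top(D-cM)\dot p$ and $cp^\top Bp$ are nonnegative. With $S_c=B+c^2M$, inequality (11) then gives
$$
\begin{aligned}
&\|\xi(t)\|_M^2+\|p(t)\|_{S_c}^2+2\alpha_\epsilon r(z(t))+2\epsilon\int_0^t\|\dot z\|_{K^{-1}}^2ds\\
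&\qquad\le\|f\|_{M^{-1}}^2+2(a-c)\int_0^te^{-cs}f^\top\xi\,ds .
\end{aligned}\tag{12}
$$
Fix $t_1$, and let $U^2$ be the maximum of $\|\xi\|_M^2+\|p\|_{S_c}^2$ on $[0,t_1]$. For $t\le t_1$,
$$
\int_0^te^{-cs}f^\top\xi\,ds=e^{-ct}f^\top p(t)+2c\int_0^te^{-cs}f^\top p\,ds\le2\|f\|_{S_c^{-1}}U .
$$
So $U^2\le\|f\|_{M^{-1}}^2+4(a-c)\|f\|_{S_c^{-1}}U$, which implies
$$
U\le\|f\|_{M^{-1}}+4(a-c)\|f\|_{S_c^{-1}} .\tag{13}
$$
Either $c=a$ or $S_c=S$. Since $\omega(t)=\int_0^te^{-a(t-s)}\xi(s)\,ds$, we have $\|\omega\|_M\le U/a$ on $[0,t_1]$, and (4) follows.

*Comparison with the unfiltered response.* Now let $z\equiv0$ and $L=M^{-1/2}BM^{-1/2}$. Variation of constants gives
$$
M^{1/2}\omega(t)=\frac{\sin(t\sqrt L)}{\sqrt L}M^{-1/2}f+\int_0^t\cos\bigl((t-s)\sqrt L\bigr)M^{-1/2}(g-D\omega)\,ds ,
$$
where the quotient equals $t$ on $\ker L$. We have $|g_j|\le N_0/R_j$, and $D$ is entrywise nonnegative. Thus $|(g-D\omega)_j|\le\kappa\gamma M_jN_0$, and
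$$
\Bigl\|\frac{\sin(t\sqrt L)}{\sqrt L}M^{-1/2}f\Bigr\|_2\le(1+\kappa\gamma t)\sqrt{M_\Sigma}\,N_0 .
$$
Square this inequality and integrate it against $\gamma e^{-\gamma t}$, using
$$
\int_0^\infty\gamma e^{-\gamma t}\,\frac{\sin^2\nu t}{\nu^2}\,dt=\frac1{2(\nu^2+\gamma^2/4)} .
$$
The result is $\frac12\|f\|_{S^{-1}}^2\le(1+2\kappa+2\kappa^2)M_\Sigma N_0^2$, which implies (5).

If $\gamma\le\Omega$, then $S\preceq4\Omega^2M$, so $\|f\|_{M^{-1}}\le2\Omega\|f\|_{S^{-1}}$. Together with $\|\omega\|_\infty\le\|\omega\|_M/\sqrt{\min_jM_j}$, this gives (6).

### B. Proof of Lemma 1 and of Proposition 1 for the Ideal Filter

Let $\epsilon\le1/(2a)$, so that $\alpha_\epsilon\ge1/2$. Below, $C$ denotes constants independent of $\epsilon$ and $t$. By (12) and (13), the signals $\xi$ and $z$, and hence $\xi^{\rm nom}$, are bounded by $C$. Moreover, $d:=\|\epsilon\dot z\|_2$ satisfies $\int_0^\infty d^2\,dt\le C\epsilon$.

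Let $\xi^\sharp=\operatorname{proj}^M_{\mathcal K}(\xi^{\rm nom})$, evaluated along the dynamic trajectory. We have $\|y-\hat y\|_2\le Cd$, and $0$ is interior to $\mathcal Y$. Hence $\xi/(1+Cd)\in\mathcal K$ for a suitable $C$, and the projection inequality gives
$$
\langle\xi^{\rm nom}-\xi^\sharp,\xi-\xi^\sharp\rangle_M\le Cd .
$$
By (9),
$$
\langle\xi-\xi^{\rm nom},\xi-\xi^\sharp\rangle_M=z^\top(y-\Phi\xi^\sharp)\le u^\top(\hat y-\Phi\xi^\sharp)+Cd\le Cd .
$$
Adding the two inequalities gives $\|\xi-\xi^\sharp\|_M^2\le Cd$. The dynamic trajectory therefore satisfies (2) up to a term that tends to zero in $L^1$ on bounded intervals. Grönwall's inequality proves the lemma. Letting $\epsilon\to0^+$ in (4) completes the proof of Proposition 1.

### C. Proof of Proposition 2

Let $\alpha=\sqrt{\Lambda/(n-1)}<1$. The divider assigns to the hub the mean frequency $\omega_{\rm c}=\mathbf 1^\top\omega/n$. It assigns to the inverter bus the frequency $\omega_{\rm c}+\alpha e$, where $e=\omega_1-\omega_{\rm c}$. Also, $B=B_0(I-\mathbf 1\mathbf 1^\top/n)$ and $f=-p_0\mathbf 1$. For $z\equiv0$, every machine has frequency $-p_0h(t)$.

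Take a containing input and set it to zero after $t_1$, which changes nothing on $[0,t_1]$. Let $1/Y(s)$ be the transfer function of one machine, so that $h$ has Laplace transform $1/(sY)$. The transforms of $\omega_{\rm c}$, $e$, and $z$ satisfy
$$
Y\tilde\omega_{\rm c}=-\frac{p_0}s+\frac{\tilde z}n,\qquad
\Bigl(Y+\frac{B_0}s\Bigr)\tilde e=\alpha(n-1)\frac{\tilde z}n .
$$
Eliminating $\tilde z$ gives
$$
\Phi\omega=-p_0h+\alpha e+\frac{e+B_0\,h*e}{\alpha(n-1)},
$$
where $*$ denotes convolution. Containment at time $t_1$ therefore requires
$$
\Delta\le\Bigl(\alpha+\frac\Lambda{\alpha(n-1)}\Bigr)\max_{[0,t_1]}|e|=2\alpha\max_{[0,t_1]}|e|\le4\alpha N .
$$

### D. Lossless Models and Their Realization

The remaining examples are first built in the *lossless model*
$$
M\dot\omega=w+\phi z,\qquad\dot w=-B^\circ\omega,\qquad\omega(0)=0,\quad w(0)=f^\circ .
$$
Here $B^\circ$ is a weighted Laplacian and $\phi$ is a probability vector. Let $\psi_k$ be $M$-orthonormal vectors with $B^\circ\psi_k=\nu_k^2M\psi_k$. Write $\omega=\sum v_k\psi_k$, $w=\sum w_kM\psi_k$, and $\phi=\sum q_kM\psi_k$. Then $\Gamma=\sum q_k^2$ and
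$$
\dot v_k=w_k+q_kz,\qquad\dot w_k=-\nu_k^2v_k .\tag{14}
$$
The ideal filter is
$$
\Gamma z=\operatorname{proj}_{\mathcal Y}(y^{\rm nom})-y^{\rm nom},\qquad y^{\rm nom}=\sum_kq_k(w_k+av_k).\tag{15}
$$
Our steps excite only modes with $\nu_k>0$. In each example, one of the following holds:

- $\phi=\mathbf e_1$ and the graph of $B^\circ$ is connected;
- $\phi$ is positive and the excited eigenvalues are simple.

To obtain a network of the form (1), take $\delta>0$ and connect an inverter bus to each generator $j$ with susceptance $\delta\phi_j$. The network is then connected, $\Phi=\phi^\top$, and
$$
B=B^\circ+\delta(\operatorname{diag}\phi-\phi\phi^\top).
$$
Rescale all susceptances by a factor tending to one so that $\Omega=\max_k\nu_k$. Set $D_{\mathcal G}=R^{-1}=\delta M$, $D_{\mathcal F}=0$, and $T=I$. Then $\kappa=2$, and $\gamma=\delta\le\Omega$ for small $\delta$.

Define $f$ by using the coefficients $w_k(0)$ with the perturbed eigenvectors. Then $f\to f^\circ$ as $\delta\to0$. If $\phi=\mathbf e_1$, then $B=B^\circ$ and $f=f^\circ$, whatever the susceptance of the inverter's line.

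We use two facts. First, by continuous dependence on parameters, the unfiltered and ideal-filter trajectories converge to the lossless ones on bounded intervals. Second, for $z\equiv0$ the perturbed modes decouple. With $g=\sum g_kM\psi_k$, each excited mode has nonincreasing energy $v_k^2+w_k^2/\nu_k^2+g_k^2/\delta$. Therefore
$$
\limsup_{\delta\to0}N_0\le\sum_{k:\,\nu_k>0}\frac{|w_k(0)|\,\|\psi_k\|_\infty}{\nu_k}.\tag{16}
$$

### E. Proof of Proposition 3

Let $\mu=(\rho-2)/4\geq1$ and $M=\operatorname{diag}(\mu+\frac12,\mu+\frac12,\mu,\mu,1)$. Give lines 1–3 and 2–4 susceptance $\mu/2$, and lines 1–5 and 2–5 susceptance $1/2$. Take $\phi=\mathbf e_1$. Scaling all susceptances only rescales time in the lossless model, so this choice covers every $\Omega$. By linearity, we may also assume $\max\{-\underline\omega,\overline\omega\}=\beta$.

The vector $\psi=(-1,1,1,-1,0)^\top$ satisfies $B^\circ\psi=M\psi$. For $f^\circ=M\psi$, the unfiltered response is $\psi\sin t$.

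*Lossless estimate.* Let $\vartheta=1-4\beta/\pi$, and let $t_1$ be the largest multiple of $2\pi$ not exceeding $\sqrt\rho$. Suppose that $|\omega_1|\le\beta$ and $\|\omega\|_\infty\le\bar N$ almost everywhere on $[0,t_1]$. Set $e=\omega-\psi\sin t$ and $e_\pm=(\mu+\frac12)e_2\pm\mu e_4$. The equations of machines 2, 4, and 5 do not contain $z$. They give
$$
\ddot e_5+e_5=\tfrac12(e_1+e_2),\qquad\ddot e_+=\tfrac12(e_5-e_2),\qquad\ddot e_-+e_-=\tfrac12e_5,
$$
with zero initial data.

Since $|e_5|\le\bar N$ and $|e_2|\le\bar N+1$, we have $|e_-(t)|\le\bar Nt/2$ and
$$
\Bigl|\int_0^{t_1}e_+\sin t\,dt\Bigr|=\Bigl|\int_0^{t_1}(s-\sin s)\,\ddot e_+(t_1-s)\,ds\Bigr|\le\frac{(2\bar N+1)t_1^2}4 .
$$
Because $e_2=2(e_++e_-)/\rho$ and $t_1^2\le\rho$, it follows that $|\int_0^{t_1}e_2\sin t\,dt|\le(3\bar N+1)/2$.

On the other hand, $e_1=\omega_1+\sin t$ and $\int_0^{t_1}|\sin t|\,dt=2t_1/\pi$, so $\int_0^{t_1}e_1\sin t\,dt\ge\vartheta t_1/2$. Hence
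$$
2\bar N\ge-2e_5(t_1)=\int_0^{t_1}(e_1+e_2)\sin t\,dt\ge\frac{\vartheta t_1-3\bar N-1}2 ,
$$
and therefore
$$
7\bar N+1\ge\vartheta\sqrt\rho-2\pi .\tag{17}
$$

*Adding damping.* In the realization of Appendix D, $N_0\to1$. Rescale $f$ so that $N_0=1$. Suppose that, along a sequence $\delta\to0$, some containing inputs give $N\le\bar N:=\vartheta\sqrt\rho/7-2$.

On $[0,t_1]$, $g$ and $D\omega$ then tend to zero uniformly. Along a subsequence, $\omega_1$ converges weak-$*$ in $L^\infty$, while $w$ and the other frequencies converge uniformly by the Arzelà–Ascoli theorem. The limit satisfies the hypotheses of the lossless estimate, which contradicts (17). So $N^{\rm opt}\ge\bar N$ for all small $\delta$.

### F. Proof of Proposition 4

By changing signs, we may assume $b=-\underline\omega\le\overline\omega$. We construct a fast periodic motion that activates only the lower constraint. We then show that it persists for a number of periods of order $\Omega/a$.

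*The network.* Let $\mu=(\rho-1)/3\ge1$ and $M=\operatorname{diag}(\mu,\mu,\mu,1)$. For a number $\lambda$ near $2$, fixed below, let $\nu=\Omega/\lambda$. Give lines 1–3 and 2–3 susceptance $\mu\nu^2/3$, and line 1–2 susceptance $\mu\nu^2(\lambda^2-\frac13)/2$. The modes are
$$
\psi_0=\frac{(1,1,1,0)}{\sqrt{3\mu}},\quad\psi_1=\frac{(1,1,-2,0)}{\sqrt{6\mu}},\quad\psi_2=\frac{(1,-1,0,0)}{\sqrt{2\mu}},\quad\psi_3=(0,0,0,1),
$$
with frequencies $0,\nu,\lambda\nu,0$. For small $\theta_1,\theta_2>0$ and $\theta_0=1-\theta_1-\theta_2$, set
$$
q_0=q_3=\frac1{1+\sqrt{\rho-1}},\qquad q_k=q_0\sqrt{2\theta_k/\theta_0}\quad(k=1,2).
$$
Then $\phi=\sum q_kM\psi_k$ sums to one, and it is positive when $\theta_1,\theta_2$ are below an absolute threshold. Also, $q_k^2=\theta_k\Gamma$ for $k=1,2$, and $q_0^2+q_3^2=\theta_0\Gamma$. The step will excite only modes 1 and 2, so $v_0=v_3=\omega_4$.

*Scaled equations.* Let $\ell_0=4\sqrt3+\frac12$, $\varsigma=ab/\ell_0$, and $\eta=a/\nu$. Define
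$$
x_k=-\frac{q_kw_k}\varsigma,\qquad\ell=\ell_0+\frac{2aq_3\omega_4}\varsigma ,
$$
and let primes denote derivatives in $\tau=\nu t$. Then $y^{\rm nom}=-ab-\varsigma X$, where
$$
X=x_1+x_2-\eta\,(x_1'+x_2'/\lambda^2)-\ell .
$$
While $X\ge-2\ell_0$, we have $y^{\rm nom}\le ab$, so the upper constraint is inactive. Equations (14) and (15) then become
$$
x_1''+x_1=\theta_1X_+,\qquad x_2''+\lambda^2x_2=\lambda^2\theta_2X_+,\qquad\ell'=\eta\theta_0X_+ .\tag{18}
$$
We take $\lambda^2=4(1+\sigma\theta_2)$, with $\sigma$ defined below. System (18) does not involve $\rho$ or the limits.

For $\theta_1=\theta_2=\eta=0$, it has the reference solution
$$
x_1=8\cos\tau,\qquad x_2=\cos2\tau,\qquad \ell=\ell_0 .
$$
The sum $x_1+x_2$ has negative derivative on $(0,\pi)$. It decreases from $9$ to $-7$ and equals $\ell_0$ at $\pi/6$. As $\ell_0>7$, this solution satisfies $X>-2\ell_0$. Over one period, $\int X_+\,d\tau=8+\frac{\sqrt3}2-\frac\pi3\ell_0>1$.

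The reference solution crosses the surface $X=0$ and the section $\{x_1'=0,\ x_1>0\}$ transversally. The return map to this section is therefore a composition of smooth flows with smooth hitting times. It is smooth in the state and in $(\theta_1,\theta_2,\eta)$ near the reference values. We work in a neighborhood so small that, during each return,
$$
X>-2\ell_0,\qquad\theta_0\int X_+\,d\tau\ge\tfrac12 .\tag{19}
$$
On the section we use the coordinates $x_1$, $\ell$, and $u=(x_2,x_2'/2)$.

*An elliptic periodic orbit.* First let $\theta_1=\eta=0$, $x_1=8$, and $\ell=\ell_0$. Variation of constants shows that the return map is
$$
u\mapsto u+2\theta_2\bigl(-\partial_2H(u),\,\partial_1H(u)\bigr)+O(\theta_2^2),
$$
with a smooth remainder, where
$$
H(u)=\frac12\int_{-\pi}^{\pi}(8\cos\tau+u_1\cos2\tau+u_2\sin2\tau-\ell_0)_+^2\,d\tau-\frac{\pi\sigma}2\|u\|_2^2 .
$$
By parity, $\partial_2H(1,0)=0$. Integration by parts shows that $\partial_1H(1,0)=0$ for the choice
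$$
\pi\sigma:=\frac23+\int_{-\pi/6}^{\pi/6}\sin^22\tau\,d\tau .
$$
With this choice,
$$
\nabla^2H(1,0)=\operatorname{diag}\Bigl(\frac{\sqrt3}4-\frac23,\ -\frac23\Bigr)\prec0 .
$$
The Jacobian of $(-\partial_2H,\partial_1H)$ at $(1,0)$ thus has nonzero imaginary eigenvalues. Divide the fixed-point equation by $\theta_2$ and apply the implicit function theorem. For small $\theta_2>0$, we obtain a locally unique fixed point near $(1,0)$, with nonreal eigenvalues. Fix such a $\theta_2$.

For $\eta=0$ and any $\theta_1$, system (18) conserves $\ell$ and
$$
E=x_1'^2+x_1^2+\frac{\theta_1}{\theta_2}\Bigl(\frac{x_2'^2}{\lambda^2}+x_2^2\Bigr)-\theta_1(x_1+x_2-\ell)_+^2 .
$$
For small $\theta_1$, the pair $s=(E,\ell)$ can replace $(x_1,\ell)$ as coordinates on the section. Apply the implicit function theorem again and fix a small $\theta_1>0$. For $s$ near $s_0=(64,\ell_0)$, there is a smooth family of locally unique fixed points $u^*(s)$. Their Jacobians $J(s)$ with respect to $u$ have nonreal eigenvalues.

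At $\eta=0$, system (18) is reversible in time. The reflection $u_2\mapsto-u_2$ preserves $s$ and conjugates the return map to its inverse. Local uniqueness, in both applications of the implicit function theorem, gives $u_2^*(s)=0$. It follows that $J(s)$ is similar to its inverse. Its two nonreal eigenvalues therefore have modulus one.

*Persistence for $\eta>0$.* All constants in this step are absolute. Let $e=u-u^*(s)$, and mark values after one return by $^+$. Taylor's theorem gives a smooth function $j(s)$ such that
$$
s^+=s+O(\eta),\qquad e^+=J(s)e+\eta\,j(s)+O(\|e\|_2^2+\eta^2).
$$
The shifted variable $\tilde e=e-\eta(I-J(s))^{-1}j(s)$ then satisfies
$$
\tilde e^+=J(s)\tilde e+O(\|\tilde e\|_2^2+\eta^2).
$$
Let $l(s)$ be a smooth complex left eigenvector of $J(s)$. The map $v\mapsto|l(s)v|$ is a norm on $\mathbb R^2$ that $J(s)$ preserves.

Start at $(s_0,u^*(s_0))$, and let $d_k=|l(s_k)\tilde e_k|$ after $k$ returns. There is a constant $C_1$ such that, while the iterates stay in a fixed neighborhood,
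$$
d_0\le C_1\eta,\qquad d_{k+1}\le d_k+C_1(d_k^2+\eta^2),\qquad\|s_{k+1}-s_k\|_2\le C_1\eta .
$$
Choose $c_1\le1/(4C_1^2+1)$ so small that a displacement of $C_1c_1$ keeps $s$ inside this neighborhood. For small $\eta$, induction gives $d_k\le2C_1\eta$ for all $k\le c_1/\eta$. Hence (19) holds during all these returns. By (18) and (19), after $\lfloor c_1/\eta\rfloor$ returns,
$$
\ell-\ell_0\ge\frac\eta2\Bigl\lfloor\frac{c_1}\eta\Bigr\rfloor\ge\frac{c_1}4 .
$$

*Conclusion.* The initial point has $x_1'=x_2'=0$ and $\ell=\ell_0$. It thus corresponds to $\omega(0)=0$ and a step in modes 1 and 2. At the final time,
$$
\omega_4=\frac{(\ell-\ell_0)\,b}{2\ell_0q_3}\ge\frac{c_1}{8\ell_0}\sqrt\rho\;b .
$$
For $k=1,2$, we have $\|\psi_k\|_\infty\le\mu^{-1/2}$ and $|w_k(0)|=\varsigma|x_k(0)|/q_k=O(ab\sqrt\mu)$. The right side of (16) is therefore $O(ab/\Omega)$.

Take $c_0=c_1/(16\ell_0)$ and $C_0$ large enough, so that $\Omega\ge C_0a$ also makes $\eta$ small. Appendix D, with small $\delta$, gives the claims on $N_0$ and $N^\star$. Lemma 1 gives the claim on $N_\epsilon$.

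### G. Proof of Proposition 5

Take $M=\operatorname{diag}(1,\rho-1)$, $\phi=\mathbf e_1$, and one line whose susceptance makes the mode frequencies $\nu_0=0$ and $\nu_1=\Omega$. Choose signs so that $q_0=\sqrt{1/\rho}$ and $q_1=\sqrt{1-1/\rho}$. Let $f=M\psi_1$. Then $\|f\|_{M^{-1}}=1$ and $\|f\|_{S^{-1}}\le1/\Omega$.

First consider the lossless model with $\mathcal Y=[0,\infty)$. By (15), $z$ is locally Lipschitz in time, $z(0)=0$, and
$$
y\ge0,\qquad z\ge0,\qquad yz=0 .
$$
Let $\xi_k=\dot v_k+av_k$ and $W=\dot w_1+aw_1$, so that $y=q_0\xi_0+q_1\xi_1$. Almost everywhere, (14) gives
$$
\frac d{dt}\Bigl(\xi_0^2+\xi_1^2+\frac{W^2}{\Omega^2}\Bigr)=2y(\dot z+az)=0,
$$
because $z$ vanishes near any time at which $y\ne0$. The conserved quantity equals $I_0=1+a^2/\Omega^2$.

Hence the state is bounded and $z$ is globally Lipschitz in time. Since $v_0=q_0\int_0^tz\,ds$ is bounded and nondecreasing, it has a limit $v_\infty$ and $z$ is integrable. Consequently $z\to0$ and $\xi_0\to av_\infty$.

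Integrability of $z$ also shows that $e^{i\Omega t}(\Omega v_1+iw_1)$ converges. So $\xi_1$ approaches a sinusoid of amplitude $(I_0-a^2v_\infty^2)^{1/2}$. The constraint $y\ge0$ now forces
$$
q_0av_\infty\ge q_1(I_0-a^2v_\infty^2)^{1/2},\qquad\text{that is,}\qquad a^2v_\infty^2\ge(1-1/\rho)\,I_0 .
$$
As $I_0>1$, we have $a\|\omega(t)\|_M>\sqrt{1-1/\rho}$ at some finite time.

The trajectory is bounded, so a large finite $\overline\omega$ does not change it. The strict inequality persists in the realization of Appendix D with $\underline\omega=-\delta$ and small $\delta$. Letting $\rho\to\infty$ and $\Omega/a\to\infty$ proves the last claim.

### H. Proof of Proposition 6

The upper bounds on $N^\star$ and $N_\epsilon$ are (6). Since $N^{\rm opt}$ does not depend on $a$ and is at most $N^\star$, letting $a\to\infty$ in (6) gives its upper bound.

Proposition 3 with $\beta=1/2$ gives
$$
N^\star/N_0\ge N^{\rm opt}/N_0\ge\sqrt\rho/20-2 .
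$$
For large $\rho$, this proves the first lower bound. It also proves the second when $\Omega<C_0a$. When $\Omega\ge C_0a$, Proposition 4 gives $N^\star/N_0\ge(c_0/C_0)\sqrt\rho\,\Omega/a$. Finally, Lemma 1 gives $\sup_{0<\epsilon<1/a}N_\epsilon\ge N^\star$.
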